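# Distribution-Free Lifelong Learning in Costly Feature Spaces: The Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner should be able to infer from earlier tasks which features are worth measuring. Balcan, Blum and Nagarajan showed that it can, provided each target can be recovered exactly from its own data. We determine what remains of this benefit in the distribution-free PAC model.

Suppose the targets are decision trees of constant depth $d$, built from $K$ unknown shared metafeatures. With unbounded time, $\tilde O(K)$ feature evaluations per task suffice. In polynomial time, $\tilde O(K^d)$ suffice. Our main theorem is that the exponent $d$ is optimal. No polynomial-time learner achieves $K^{d-\gamma}$ for a constant $\gamma>0$, unless 3SAT has a randomized $2^{O(n^{1-\beta})}$-time algorithm for some $\beta>0$. This holds for adaptive, improper learners, on i.i.d. tasks, after any polynomial amount of experience, although each task alone is easy.

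More generally, when the targets apply a fixed predicate to shared features, an efficient learner achieves cost nearly linear in $K$ if and only if the predicate is a halfspace. If one measurement can return many bits, the optimal exponent is exactly the threshold degree of the predicate.

## 1 Introduction

A learning system that runs for a long time meets many related problems, and experience should make the later ones cheaper. In medical diagnosis and similar domains the scarce resource is measurement, since each feature of each example requires a separate test. Experience is useful there if it tells the learner which tests to order.

Balcan, Blum and Nagarajan [3] formalized this goal. Their learner faces $m$ tasks over $N$ features and pays for every feature it evaluates on every example. The targets are assembled from $K\ll N$ unknown *metafeatures*. For depth-$d$ trees with $S$ examples per task, their polynomial-time protocol makes $O(S(KN+mKd))$ evaluations, against $SmN$ for learning each task separately.

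These guarantees rest on exact recovery. For trees, a greedy heuristic is assumed to return the true target. For monomials and polynomials, the features are assumed independent. With correlated features, however, a task may have many perfect predictors, most of which use features that are worthless for every other task. Solving a task then need not reveal anything that the tasks share. We ask whether lifelong learning still works in this situation, that is, in the ordinary distribution-free PAC model.

In Section 3 we show that there is no statistical obstacle. For trees of constant depth $d$, a learner with unbounded time pays $\tilde O(K)$ per task after a start-up cost. We also give a polynomial-time learner that pays $\tilde O(K^d)$. In Section 4 we treat monomials and arbitrary fixed predicates, for which the polynomial-time cost is $\tilde O(K^k)$, where $k$ is the threshold degree.

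In Section 5 we prove the main result: under a worst-case assumption on 3SAT, the exponent $d$ cannot be improved. There are only $\binom Kd$ possible tasks in our construction, so an efficient learner pays about as much as it would by trying them one at a time. In particular, no bound of the form $\mathrm{poly}(K,2^d,\log N)$ per task is achievable in time $N^{O(d)}$.

The difficulty in the proof is that each task is easy, so the learner can precompute a perfect predictor for every possible task. We must therefore hide *which task it is facing*, even from a learner that adaptively inspects far more than $K$ features and looks for any dependence among them. The tool for this is a new agreement theorem for low-degree polynomials (Lemma 9).

Table 1 summarizes the results.

| Targets | Unbounded time | Polynomial time | Impossible in polynomial time |
|---|---|---|---|
| Trees of depth $d\ge2$ | $K$ | $K^d$ | $K^{d-\gamma}$ |
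| Monomials of degree $d\ge2$ | $K$ | $K^d$ | $K^{d-\gamma}$ |
| A fixed halfspace | $K$ | $K$ | |
| A predicate of threshold degree $k\ge2$ | $K$ | $K^k$ | $K^{3/2-\gamma}$ |
| The same, with multi-bit features | $K$ | $K^k$ | $K^{k-\gamma}$ |

*Table 1: Feature evaluations per task, up to logarithmic factors. The last column holds for every $\gamma>0$ under Assumption 1.*

### 1.1 Related Work

Most theory for lifelong learning counts examples [4, 9, 22]. Learning a single task from few observed features is studied in [5, 10]. The combination is due to [3], whose lower bound without outlier tasks is information-theoretic and gives $\Omega(K)$ per task.

Two hardness results are closest to ours. Bairaktari, Blanc, Tan, Ullman and Zakynthinou [2] study multitask learning with shared, fully observed features. They give a boosting algorithm for halfspaces with a margin. They also use secret sharing to construct a class that is hard to learn with few examples, assuming that attribute-efficient learning is hard. Foster, Kale and Karloff [14] prove hardness for online sparse regression even when the learner may observe a logarithmic factor more features than its comparator. There, finding the best predictor for a single task is already NP-hard. Our gap is an arbitrarily large polynomial, has a tight exponent, and holds for standard classes whose single-task problem is easy.

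There are barriers to basing improper learning hardness on worst-case assumptions [1]. As in [14], they are avoided because the learner sees only part of each example. Hirahara [16] also combines secret sharing with a worst-case reduction, for learning short programs.

Dinur and Manurangsi [13] prove hardness of $K$-variable 2-CSPs with soundness $K^{-1+o(1)}$. By the usual random decoding, this controls collections of about $K^{3/2}$ labels. We must control collections of nearly $K^d$ labels, including coincidences between two labels of the same variable.

Several ingredients are borrowed. The row-and-column encoding follows Polishchuk and Spielman [20], and comparing hyperplane restrictions follows [6]. The final step of Lemma 9 is the almost-transitivity argument of Raz and Safra [21]. Entropy increments of random walks go back to work such as [18]. The pairwise masks in Section 5.2 are Chaum's [11], and the connection between polynomial degree and secret sharing is developed in [8]. Our upper bounds combine multiplicative reweighting [12, 19] with boosting [15].

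## 2 Preliminaries

The learner faces $m$ tasks over $N$ features with values in $\{\pm1\}$. Task $j$ has an arbitrary unknown distribution $\mathcal D^{(j)}$ and a target $g^{(j)}$. The learner may draw examples and see their labels for free. It pays 1 for each feature it evaluates on each example, and it may choose these evaluations adaptively.

Before the next task arrives, it outputs a hypothesis. This is any program that evaluates features of an example and predicts its label. We also charge the learner for one prediction, namely the largest number of features the hypothesis evaluates on an input. Without such a charge, measurements could simply be postponed to prediction time. With probability $1-\delta$, all $m$ hypotheses must have error at most $\epsilon$.

The notation $\tilde O$ hides factors that depend on $d$ or are polylogarithmic in $N,m,1/\epsilon,1/\delta$. We use Occam's razor [7] in the following form. Except with probability $\delta/m$, every member of a finite class $\mathcal H$ that fits $\epsilon^{-1}\ln(|\mathcal H|m/\delta)$ examples has error at most $\epsilon$.

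**Definition 1.** A learner has *per-task cost* $Q(K)$ if, for $\epsilon=1/4$, $\delta=1/3$ and some constant $c$, its expected total cost is at most
$$\bigl(N^c+m\,Q(K)\bigr)\log^c(Nm).$$
It is *efficient* if its expected running time and the running time of its hypotheses are at most $(Nm)^c$.

Our lower bounds use the following assumption.

**Assumption 1.** There is no constant $\beta>0$ for which a bounded-error randomized algorithm decides 3SAT on $n$ clauses in time $2^{O(n^{1-\beta})}$.

This is a randomized form of Almost-ETH (see, e.g., [23]). It asks less than the randomized Exponential Time Hypothesis [17], since an algorithm with running time $2^{n/\mathrm{polylog}\,n}$ would not violate it.

All our learners share one search routine. It works with a finite set $\mathcal U$ of *candidates*, containing a fixed unknown subset $\mathcal U^*$ of size at most $G$. Each call comes with a sample of $S$ examples and a criterion under which some candidates are *adequate*. At least one member of $\mathcal U^*$ is adequate in every call. Testing one candidate takes at most $C\le N$ evaluations per example. Candidates have weights $w$, initially 1, which persist between calls.

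**Algorithm 1: Search**

1. Draw a candidate with probability proportional to its weight and test it. If it is adequate, return it.
2. With probability $1-C/N$, go to Step 1.
3. Evaluate all features on the sample and compute the set $\mathcal A$ of adequate candidates.
4. If $w(\mathcal A)<w(\mathcal U)/(2G)$, double every weight in $\mathcal A$.
5. Return any member of $\mathcal A$.

**Lemma 1.** *Over $T$ calls, Algorithm 1 makes $O(S(GN\log|\mathcal U|+TGC))$ evaluations in expectation.*

*Proof.* Each doubling multiplies $w(\mathcal U)$ by at most $1+1/(2G)$ and doubles the weight of some member of $\mathcal U^*$. After $R$ doublings we have $2^{R/G}\le|\mathcal U|e^{R/(2G)}$, so $R\le6G\ln|\mathcal U|$.

Say that a call is *light* if $w(\mathcal A)<w(\mathcal U)/(2G)$ when it starts. Any other call has at most $2G$ failed tests in expectation. In a light call, each failed test causes a doubling with probability $C/N$. Hence all light calls together have at most $(N/C)\,6G\ln|\mathcal U|$ failed tests in expectation.

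A failed test costs at most $2SC$ in expectation, counting the possible Step 3. There are at most $T$ successful tests. ∎

## 3 Decision Trees

As in [3], a metafeature is a decision tree in which some leaves are unlabeled. For a set $\mathcal F$ of metafeatures, $\mathbb{DT}(\mathcal F)$ consists of the trees obtained from a member of $\mathcal F$ by repeatedly labeling an unlabeled leaf or replacing it with a member of $\mathcal F$. We keep this relation between tasks and drop the assumption about the greedy heuristic.

**Problem Setup 1.**

1. There is an unknown set $\mathcal F$ of $K$ metafeatures with $g^{(j)}\in\mathbb{DT}(\mathcal F)$ for all $j$.
2. Each target has depth at most $d$ and at most $s$ internal nodes.
3. The distributions $\mathcal D^{(j)}$ are arbitrary.

Remembering the variables of previously learned trees no longer works, because those trees may avoid $\mathcal F$ entirely. We instead give credit to everything that could have explained a task.

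**Theorem 2.** *In Problem Setup 1, a learner with unbounded time makes $O(S(KsN\log N+mKd))$ evaluations in expectation, where $S=O((s\log N+\log(m/\delta))/\epsilon)$. For constant $d$, its per-task cost is $K$.*

*Proof.* We may discard metafeatures that no target uses. Let $\mathcal U$ consist of all sets of at most $K$ metafeatures of size at most $s$ and depth at most $d$. Then $\log|\mathcal U|=O(Ks\log N)$, and we take $\mathcal U^*=\{\mathcal F\}$.

For each task, draw $S$ examples and call Algorithm 1. A candidate is adequate if it generates a tree of size at most $s$ and depth at most $d$ that fits the sample. To test it, run each example through each of its metafeatures. This takes at most $Kd$ evaluations per example and determines the output of every tree that the candidate generates. Output a fitting tree. Lemma 1 bounds the cost, and Occam's razor bounds the error. ∎

This learner keeps exponentially many weights. To obtain polynomial time, we keep weights on small sets of features.

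**Theorem 3.** *In Problem Setup 1 with constant $d$, an efficient learner makes $\tilde O(K^d(N+m)/\epsilon)$ evaluations in expectation.*

*Proof.* The targets together involve at most $K2^d$ features. The indicator of reaching a leaf is a polynomial of degree at most $d$ whose coefficients have absolute sum 1. Each target is a signed sum of at most $2^d$ such indicators. Apply Lemma 4 below with $k=d$ and $\theta=2^{-d}$. ∎

**Lemma 4.** *Fix constants $k$ and $\theta>0$ and an unknown set of $K'$ features. Suppose each target $g$ satisfies $g(x)p(x)\ge\theta$ for all $x$, for some polynomial $p$ of degree at most $k$ in these features whose coefficients have absolute sum at most 1. Then an efficient learner makes $\tilde O(K'^k(N+m)/\epsilon)$ evaluations in expectation.*

*Proof.* Let $\mathcal U$ consist of the sets of at most $k$ features, and let $\mathcal U^*$ consist of those contained in the unknown set. For each task, draw $S$ examples and run $R=\lfloor2\theta^{-2}\ln S\rfloor+1$ rounds.

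In round $t$, give example $(x,y)$ the weight $\exp(-\theta y\sum_{t'<t}\chi_{t'}(x))$. A candidate is adequate if some signed monomial of degree at most $k$ in its features has correlation at least $\theta$ with $y$ under the normalized weights. Averaging over the monomials of $p$ shows that some member of $\mathcal U^*$ is adequate. Call Algorithm 1, and let $\chi_t$ be the monomial found.

Each round multiplies the total example weight by at most $\cosh\theta-\theta\sinh\theta\le1-\theta^2/2$. After $R$ rounds the total is below 1, so $\mathrm{sign}(\sum_t\chi_t)$ fits the sample. This hypothesis evaluates at most $kR$ features and is described by $O(kR\log N)$ bits. Hence $S=\tilde O(1/\epsilon)$ suffices. Lemma 1 with $T=mR$, $C=k$ and $G=O(K'^k)$ bounds the cost. The expected time is polynomial because $|\mathcal U|=O(N^k)$. ∎

## 4 Monomials and General Predicates

The *threshold degree* of $P:\{\pm1\}^d\to\{\pm1\}$ is the least degree of a real polynomial $p$ with $P(z)p(z)>0$ for all $z$. Nonconstant halfspaces have threshold degree 1. The monomial $z_1\cdots z_d$ has threshold degree $d$.

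**Problem Setup 2.** Fix a nonconstant predicate $P$ on $d$ bits.

1. There is an unknown set $\mathcal F$ of $K$ features, and each target applies $P$ to $d$ of them.
2. The distributions $\mathcal D^{(j)}$ are arbitrary.

We also consider *wide features*, which model a test such as a blood panel that returns many values at once. Each feature is then a string of at most $N^d$ bits, all revealed by one evaluation. A target applies $P$ to one designated bit from each of $d$ features in $\mathcal F$.

**Theorem 5.** *In Problem Setup 2, with Boolean or wide features, a learner with unbounded time has per-task cost $K$. If $P$ has threshold degree $k$, an efficient learner has per-task cost $K^k$.*

*Proof.* For the first claim, repeat the proof of Theorem 2 with the $K$-sets of features as candidates. There are only $N^{O(1)}$ possible targets, so Occam's razor applies.

For the second, scale a degree-$k$ sign representation of $P$ to have absolute coefficient sum 1. Its margin $\theta$ is a positive constant, so Lemma 4 applies. With wide features, its proof is unchanged except that monomials range over the bits of a candidate's features. ∎

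## 5 Lower Bounds

**Theorem 6.** *Under Assumption 1, for all constants $d\ge2$ and $0<\gamma\le1$, no efficient learner has per-task cost*

- *(a) $K^{d-\gamma}$ for degree-$d$ monomials over Boolean features, or for depth-$d$ decision trees, even if each metafeature is a single split;*
- *(b) $K^{k-\gamma}$ for any given predicate on $d$ bits of threshold degree $k$, over wide features;*
- *(c) $K^{3/2-\gamma}$ for any given predicate on $d$ bits that is not a halfspace, over Boolean features.*

We turn a formula into a set of features, each of which is a partial view of a purported proof of satisfiability. A real proof supplies $K$ mutually consistent views, and these are the shared features. If the formula is unsatisfiable, every small set of views overlaps too little to reveal the task. Section 5.1 describes the views, Section 5.2 proves the theorem, and Section 5.3 proves the central lemma.

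### 5.1 From a Formula to Features

Fix the constants
$$\eta=\frac{\gamma}{2d},\qquad L=\lceil10d/\eta\rceil,\qquad \rho=2^L+2,\qquad \beta=\frac1{2\rho}.$$
Given a 3CNF formula $\varphi$ with $n$ clauses, set
$$\kappa=\lceil n^\beta\rceil,\qquad K=2^\kappa,\qquad h=\kappa^2,\qquad D=3h,\qquad q=K^{4\rho}.$$
Asymptotics refer to $n\to\infty$. Note that $n\le h^\rho=O(n)$, and that every polynomial in $n$ is $K^{o(1)}$.

Let $\mathbb F$ be the field with $q$ elements. Let $\mathcal B$ be the space of polynomial maps $\mathbb F^\rho\to\mathbb F^3$ of degree at most $D$ in each variable. We call the elements of $[K]$ *colors*, and give each color $i$ an independent uniform *name* $\alpha_i\in\mathbb F$. Define
$$H_i=\{t\in\mathbb F^\rho:\text{ some coordinate of }t\text{ equals }\alpha_i\},\qquad H_J=\bigcap_{j\in J}H_j .$$

A *view* $u$ consists of a color $i=\mathrm{col}(u)$ and the restriction to $H_i$ of some member of $\mathcal B$. Two views are *compatible* if they agree wherever both are defined. In particular, distinct views of the same color are incompatible.

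For $j\ne i$, the *face of $u$ toward $j$* is
$$\partial_ju=\bigl(\{i,j\},\ u|_{H_i\cap H_j}\bigr).$$
It can be shared with other views of color $i$ or $j$. Views $u,w$ of distinct colors $i,j$ are compatible exactly when $\partial_ju=\partial_iw$.

The next two lemmas use standard algebraic arguments and are proved in Appendix A.

**Lemma 7 (Encoding).** *There is a test, running in time $K^{O(1)}$, that declares each view valid or invalid and has the following properties. If $\varphi$ is satisfiable, all $K$ views of some member of $\mathcal B$ are valid. If the names are distinct and there are $10h$ pairwise compatible valid views of distinct colors, then $\varphi$ is satisfiable.*

**Lemma 8 (Persistent disagreement).** *With probability $1-o(1)$, the names are distinct and the following holds for some $M=O(n)$. Every unordered pair of incompatible views $u,w$ has a set $Z(u,w)$ of at most $M$ colors such that, whenever $|J|\le\rho-2$ and $u,w$ agree on $H_{J\cup\{\mathrm{col}(u),\mathrm{col}(w)\}}$, the set $J$ meets $Z(u,w)$.*

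From now on we condition on the event in Lemma 8.

Let $V$ be the set of valid views. A view is determined by its restrictions to $\rho$ hyperplanes, so the views of one color form a vector space of dimension at most $3\rho(D+1)^{\rho-1}$. Therefore
$$|V|\le K\,q^{O(h^{\rho-1})}=2^{O(n^{1-\beta})},$$
and $V$ can be listed in time $2^{O(n^{1-\beta})}$. We create one feature for each valid view and pad with constant features so that $\log N=\Theta(n^{1-\beta})$. Thus $K=N^{o(1)}$, while $K$ exceeds every power of $\log N$.

**Lemma 9 (Peeling).** *Suppose $\varphi$ is unsatisfiable, $W\subseteq V$ and $|W|\le K^d$. Then $W$ can be ordered so that each $u\in W$ shares fewer than $K^\eta$ of its faces with later members.*

Given such an order, write $\Lambda(u)$ for the set of colors $j$ such that $\partial_ju$ is also a face of a later member. Then $|\Lambda(u)|<K^\eta$.

### 5.2 Hiding the Task

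A *task family* consists of distributions $\mathcal D_\tau$ on labeled examples, indexed by certain $d$-sets $\tau$ of colors and samplable in time $N^{O(1)}$. It comes with a reference distribution $\mathcal D_0$ whose label is uniform and independent of the features. We say that $\tau$ is *hidden from* $W$ if the label and the features in $W$ have the same joint law under $\mathcal D_\tau$ and $\mathcal D_0$.

**Lemma 10.** *Let $a>a'\ge0$ be constants. Suppose that from $\varphi$ we can construct, in time $N^{O(1)}$, a task family with two properties.*

1. *If $\varphi$ is satisfiable, all its tasks satisfy the problem setup with one common $\mathcal F$.*
2. *If $\varphi$ is unsatisfiable, a uniform $\tau$ is hidden from $W$ with probability $1-o(1)$, uniformly over sets $W\subseteq V$ of size at most $K^a$.*

*Then under Assumption 1 no efficient learner has per-task cost $K^{a'}$.*

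*Proof of Theorem 6.* We give a task family for each part and apply Lemma 10. The label $y\in\{\pm1\}$ is always uniform, and all random values are drawn afresh for each example. When $\varphi$ is satisfiable, $\mathcal F=\{u_1,\dots,u_K\}$ consists of the $K$ valid views of one map, as provided by Lemma 7.

**(a)** Let $\tau$ range over all $d$-sets of colors. Draw an independent uniform sign $\xi(\phi)$ for each face $\phi$ of a valid view. For a view $u$ of color $i\in\tau$, set
$$x_u=\prod_{j\in\tau\setminus\{i\}}\xi(\partial_ju)\ \cdot\ \begin{cases}y&\text{if }i=\min\tau,\\1&\text{otherwise.}\end{cases}$$
All other views receive independent uniform signs. Under $\mathcal D_0$, all views do.

Suppose $\varphi$ is satisfiable. Since $\partial_ju_i=\partial_iu_j$, each face sign occurs twice in $\prod_{i\in\tau}x_{u_i}$, and this product equals $y$. So the target is a degree-$d$ monomial over $\mathcal F$. It is also a depth-$d$ tree built from $K$ single-split metafeatures.

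Suppose $\varphi$ is unsatisfiable and $|W|\le K^{d-\gamma/2}$. Order $W$ by Lemma 9. Call $\tau$ *bad* if some $u\in W$ has $\mathrm{col}(u)\in\tau\subseteq\{\mathrm{col}(u)\}\cup\Lambda(u)$. The number of bad sets is at most $|W|K^{\eta(d-1)}=o(K^d)$.

If $\tau$ is not bad, each $u\in W$ with color in $\tau$ has a factor $\xi(\partial_ju)$ that occurs in no later member of $W$. Hence every $x_u$ with $u\in W$ is uniform given $y$ and all later features. The label and the features in $W$ are therefore jointly uniform, and $\tau$ is hidden.

**(b)** Map each $z\in\{\pm1\}^d$ to the vector of its monomials of degree at most $k-1$. The convex hulls of the images of $P^{-1}(1)$ and $P^{-1}(-1)$ intersect, since a strictly separating hyperplane would give a sign representation of degree at most $k-1$. So there are distributions $\pi_1$ on $P^{-1}(1)$ and $\pi_{-1}$ on $P^{-1}(-1)$ with equal marginals on every $k-1$ coordinates.

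A *clique* is a set of $d$ pairwise compatible valid views, ordered by color. Give each view one bit for each clique containing it. Let $\tau$ range over all $d$-sets of colors. Under $\mathcal D_\tau$, the $d$ bits of each clique are drawn from $\pi_y$ if its color set is $\tau$, and from $\pi_1$ otherwise. Different cliques are independent given $y$. Under $\mathcal D_0$, all cliques use $\pi_1$.

If $\varphi$ is satisfiable, $\{u_i:i\in\tau\}$ is a clique, and $P$ applied to its bits equals $y$.

Suppose $\varphi$ is unsatisfiable and $|W|\le K^{k-\gamma/2}$. Then $\tau$ is hidden unless $W$ contains $k$ members of a clique with color set $\tau$. If $u$ is the earliest of these, $\tau$ contains $\mathrm{col}(u)$ and $k-1$ colors of $\Lambda(u)$. This has probability $O(|W|K^{\eta(k-1)}K^{-k})=o(1)$.

**(c)** Since $P$ is not a halfspace, the distributions $\pi_1,\pi_{-1}$ above have equal one-coordinate marginals. Split the colors into $d$ nearly equal parts, and let $\tau$ take one color from each. Any fixed set of $t$ colors lies in $\tau$ with probability $O(K^{-t})$.

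Under $\mathcal D_0$, each view whose color is in part $p$ receives an independent bit with the $p$th marginal. Under $\mathcal D_\tau$, we change only the views with colors in $\tau$. Group them by their restriction to $H_\tau$, draw an independent vector from $\pi_y$ for each group, and give each view in part $p$ the $p$th coordinate of its group's vector.

If $\varphi$ is satisfiable, the views $u_i$ with $i\in\tau$ lie in one group, so $P$ applied to them equals $y$.

Suppose $\varphi$ is unsatisfiable and $|W|\le K^{3/2-\gamma/2}$. Then $\tau$ is hidden unless two members $u,w$ of $W$ lie in one group. There are three ways this can happen.

- *They are compatible.* By Lemma 9, compatible pairs in $W$ account for at most $|W|K^\eta$ pairs of colors. The probability that $\tau$ contains one is $O(|W|K^{\eta-2})=o(1)$.
- *They are incompatible and have different colors.* By Lemma 8 and $d\le\rho-2$, the set $\tau$ contains both colors and a third color from $Z(u,w)$. The total probability is $O(|W|^2M/K^3)=o(1)$.
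- *They have the same color.* At most $K^{1-\gamma/2}$ colors have more than $\sqrt K$ members in $W$, and $\tau$ avoids these colors with probability $1-o(1)$. The other colors contain at most $|W|\sqrt K$ pairs. For each pair, $\tau$ must contain its color and a second color from $Z(u,w)$. The total probability is $O(|W|\sqrt K\,M/K^2)=o(1)$. ∎

*Proof of Lemma 10.* Suppose such a learner exists, with an integer constant $c$ in Definition 1. We decide $\varphi$ as follows.

Simulate the learner on $m=N^c$ tasks with independent uniform indices $\tau$, and run each hypothesis on one fresh test example. Reject if the learner exceeds ten times its expected time bound or a hypothesis exceeds its time bound. A task is *won* if the test prediction is correct and at most $K^a$ evaluations were made on the task's examples up to and including the test. Accept if at least $0.6m$ tasks are won. This takes time $N^{O(1)}=2^{O(n^{1-\beta})}$.

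Suppose $\varphi$ is satisfiable. The expected cost is at most $2mK^{a'}\log^c(Nm)=o(mK^a)$. By Markov's inequality, with probability $1-o(1)$ at most $0.1m$ tasks use more than $K^a$ evaluations. With probability at least $2/3-1/10$, the learner finishes in time and all its hypotheses have error at most $1/4$. In that case at least $0.7m$ test predictions are correct, with probability $1-o(1)$. So we accept with probability above $1/2$.

Suppose $\varphi$ is unsatisfiable. Fix one task, the complete data of all earlier tasks, and the coins of the learner and its hypothesis. Stop the process if it attempts more than $K^a$ evaluations on this task. An *outcome* $o$ records everything observed, together with the test label. Let $W(o)$ be the set of views evaluated on any example of the task.

The probability of $o$ depends only on the joint law of the label and the features in $W(o)$. Hence $\Pr_{\mathcal D_\tau}[o]=\Pr_{\mathcal D_0}[o]$ whenever $\tau$ is hidden from $W(o)$. The remaining outcomes then have the same total probability under both laws, so
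$$\Pr_{\mathcal D_\tau}[\text{won}]\le\Pr_{\mathcal D_0}[\text{won}]+\Pr_{\mathcal D_0}[\tau\text{ is not hidden from }W(o)].$$
The first term is at most $1/2$. Under $\mathcal D_0$, the set $W(o)$ is independent of $\tau$, so the second term averages to $o(1)$.

Each task is thus won with probability at most $1/2+o(1)$ given the past. By Azuma's inequality, we accept with probability $o(1)$. The failure event of Lemma 8 adds $o(1)$ to the error, and a constant number of repetitions contradicts Assumption 1. ∎

The simulation could also hand the learner a description of the whole task family. So Theorem 6 holds even when the distribution over tasks is known.

### 5.3 Proof of the Peeling Lemma

Views joined by a short chain of shared faces agree on the intersection of the corresponding sets $H_j$. By Lemma 8, they are then compatible unless the chain uses one of a few colors determined by its endpoints. We show that a random chain of a well-chosen length rarely does so.

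*Proof of Lemma 9.* It suffices to show that every nonempty $W\subseteq V$ of size at most $K^d$ has a member sharing fewer than $K^\eta$ faces with the rest. We can then put that member first and recurse. So suppose every member shares at least $K^\eta$ faces. We will show that $\varphi$ is satisfiable.

**Step 1: a graph of large minimum degree.** For each face belonging to $z\ge2$ members of $W$, form $\lfloor z/2\rfloor\ge z/3$ disjoint pairs of these members. Make each pair an edge marked by that face. This gives a loopless multigraph with at least $K^\eta|W|/3$ edges.

An edge is *flat* if its ends have the same color, and *crossing* otherwise. Keep only the more common kind. Then repeatedly delete vertices of degree less than $\Delta=K^\eta/6$. This deletes fewer than $\Delta|W|$ edges, so a nonempty multigraph of minimum degree at least $\Delta$ remains.

An edge marked $\partial_ju$ has *direction* $j$ at its end $u$. Distinct edges at a vertex have distinct directions.

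**Step 2: choosing the length of a walk.** Let $X_0,e_1,X_1,e_2,\dots$ be the stationary random walk on this multigraph. It is reversible. Let $f(r)=\mathrm{Ent}(X_r\mid X_0)$ be the conditional Shannon entropy in nats, so that $0\le f(r)\le d\ln K$.

The differences $f(2r)-f(r)$ for $r=1,2,4,\dots,2^{L-1}$ telescope. So one such $r$ satisfies
$$f(2r)-f(r)\le\frac{d\ln K}{L}\le\frac{\eta\ln K}{10}.$$
Note that $2r\le\rho-2$. By stationarity and the Markov property, the left side is the conditional mutual information
$$I(e_1,\dots,e_r\,;\,X_{2r}\mid X_0).$$

**Step 3: the endpoints are usually compatible.** Put $Z(u,w)=\emptyset$ for compatible pairs. Let $J_t$ be the direction of $e_t$ at $X_{t-1}$. Let $p$ be the probability that one of $J_1,\dots,J_r$ lies in $Z(X_0,X_{2r})$.

Consider a second experiment in which $X_{2r}$ is resampled given $X_0$ alone. There the same event has probability at most $rM/\Delta$, since each direction is uniform over at least $\Delta$ colors given the past. The mutual information in Step 2 is the relative entropy between the laws of $(X_0,e_1,\dots,e_r,X_{2r})$ in the two experiments. The data processing inequality, applied to the indicator of the event, gives
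$$p\ln\frac{\Delta}{rM}-\ln2\le\frac{\eta\ln K}{10}.$$
Since $\Delta/(rM)=K^{\eta-o(1)}$, we obtain $p\le1/10+o(1)$. By reversibility, the same bound holds for the first $r$ directions $J'_1,\dots,J'_r$ of the walk run backward from $X_{2r}$.

Let $J=\{J_1,\dots,J_r,J'_1,\dots,J'_r\}$. The color of $X_t$ is either $\mathrm{col}(X_{t-1})$ or $J_t$, and likewise backward. So every color in a face marking $e_1,\dots,e_{2r}$ lies in
$$J^+=J\cup\{\mathrm{col}(X_0),\mathrm{col}(X_{2r})\}.$$
Consecutive views therefore agree on $H_{J^+}$, and hence so do $X_0$ and $X_{2r}$. If these two are incompatible, Lemma 8 says that $J$ meets $Z(X_0,X_{2r})$. This has probability at most $1/5+o(1)<1/4$.

Given $X_r=v$, the two endpoints are independent samples from the law of an $r$-step walk started at $v$. So for some $v$, this law $\nu$ satisfies
$$\Pr_{Y,Y'\sim\nu}[Y\text{ and }Y'\text{ are compatible}]\ge3/4. \tag{1}$$

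**Step 4: the edges cannot be flat.** Suppose they are. Then all views in the support of $\nu$ have the same color, so (1) says that $Y=Y'$ with probability at least $3/4$.

On the other hand, an edge of direction $j$ between $u$ and $w$ forces $j\in Z(u,w)$, by Lemma 8. So at most $M$ edges join any two vertices. Considering the last step of the walk, every atom of $\nu$ has mass at most $M/\Delta=o(1)$. This is a contradiction.

**Step 5: crossing edges give a satisfying assignment.** The color reached in each step now equals its direction, so every color has $\nu$-mass at most $1/\Delta$.

Suppose a view $v'$ is compatible with two incompatible views $u,w$. Then $u$ and $w$ agree on the intersection of the three domains, so $\mathrm{col}(v')\in Z(u,w)$. For fixed $u,w$, such views $v'$ have total $\nu$-mass at most $M/\Delta$.

Draw $Y_0,Y_1,\dots,Y_{20h}$ independently from $\nu$. Except with probability $O(h^2M/\Delta)=o(1)$, their colors are distinct and those compatible with $Y_0$ are pairwise compatible. By (1) and Markov's inequality, at least $10h$ of $Y_1,\dots,Y_{20h}$ are compatible with $Y_0$, with probability at least $1/2$.

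So there exist $10h$ pairwise compatible valid views of distinct colors. By Lemma 7, $\varphi$ is satisfiable. ∎

## 6 Discussion and Open Problems

The exact-recovery assumptions of [3] can be removed at little statistical cost, but not at little computational cost. For depth-$d$ trees under arbitrary distributions, the data always contain enough information to bring the cost per task down to $\tilde O(K)$. Under Assumption 1, a polynomial-time learner can guarantee only $K^d$, up to lower-order factors.

Several questions remain. For general predicates over Boolean features, Theorems 5 and 6 identify when the exponent is 1 but otherwise leave a gap. Is it still the threshold degree? Our hard instances have $\log K=(\log N)^{\Theta(1)}$ and $K=N^{o(1)}$, and we do not know the optimal cost when $K$ is a fixed power of $N$. Finally, it would be useful to find conditions on the distributions, much weaker than independence, under which efficient learners regain cost $\tilde O(K)$.

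## Appendix A: Proofs from Section 5.1

### A.1 Proof of Lemma 7

Replace the occurrences of each variable by separate copies linked in a cycle of implications. The resulting formula is equisatisfiable, has at most $4n$ clauses of at most three literals, and uses each variable at most three times.

**A table.** Fix $E\subseteq\mathbb F$ with $|E|=h$. We use $E$ to index both rows and columns. Assign the clauses to rows, with at most $\lceil4n/h\rceil$ in each. The *type* of a variable is the list of rows of its occurrences, so there are at most $(h+1)^3$ types. Distribute the variables of each type as evenly as possible among the columns.

Place each occurrence in the cell given by its clause's row and its variable's column. Since $n\le h^\rho$ and $\rho$ is large, the number of occurrences in a cell is at most
$$3\lceil4n/h\rceil/h+3(h+1)^3\ \le\ \ell:=(D+1)^{\rho-2}.$$
So we can give each occurrence its own entry in a table $A:E\times E\to\mathbb F^\ell$.

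A clause imposes the equation $\prod(z-\sigma)=0$ on its row. The product is over its literals, $z$ is the entry of the occurrence, and $\sigma\in\{0,1\}$ is the value satisfying the literal. A variable imposes equalities among its entries, all of which lie in one column. These equations are solvable exactly when $\varphi$ is satisfiable. Indeed, a variable with a value outside $\{0,1\}$ makes no factor vanish and can be reset arbitrarily.

Each row and each column has at most $h\ell$ equations, of degree at most 3. Pad them with zero equations and interpolate their coefficients over $E$. This gives polynomial maps $\Phi,\Psi:\mathbb F\times\mathbb F^{h\ell}\to\mathbb F^{h\ell}$, of degree less than $h$ in the first argument and total degree at most 3 in the second. Writing $A(t,E)=(A(t,e))_{e\in E}$, and similarly $A(E,t)$, the equations become
$$\Phi(t,A(t,E))=0,\qquad\Psi(t,A(E,t))=0\qquad(t\in E).$$

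**Polynomial identities.** Let $\omega(t)=\prod_{e\in E}(t-e)$. Consider triples $B=(A,A',A'')$ of polynomial maps $\mathbb F^2\to\mathbb F^\ell$ of degree at most $D$ in each variable, and the identities
$$\Phi(t,A(t,E))=\omega(t)A'(t,E),\qquad \Psi(t,A(E,t))=\omega(t)A''(E,t). \tag{2}$$
For any such triple, both sides have degree at most $h-1+3D<10h$ in $t$. If (2) holds identically, substituting $t\in E$ shows that $\varphi$ is satisfiable.

Conversely, extend a satisfying table to a polynomial $A$ of degree less than $h$ in each variable. The left sides of (2) have degree at most $4(h-1)$ and vanish on $E$. Their quotients by $\omega$ have degree at most $D$. Interpolating these quotients in the other variable gives $A'$ and $A''$ satisfying (2).

**The test.** Identify $\mathbb F^\ell$ with the space of polynomials in $t_3,\dots,t_\rho$ of degree at most $D$ in each variable. The triples $B$ are then exactly the members of $\mathcal B$. Since $q>D$, a view of color $i$ determines the row $B(\alpha_i,\cdot)$ and the column $B(\cdot,\alpha_i)$. Declare the view valid if (2) holds at $t=\alpha_i$. Views can be stored as tables of size $O(q^\rho)$, so the test takes time $K^{O(1)}$. The first claim of the lemma follows.

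For the second claim, take pairwise compatible valid views with a color set $I$ of size $10h$. Let the view of color $i$ be the restriction of $B_i\in\mathcal B$. Compatibility gives
$$B_i(\alpha_i,\alpha_j)=B_j(\alpha_i,\alpha_j)\qquad(i,j\in I).$$
Interpolate $B\in\mathcal B$ from $D+1$ of the rows $B_i(\alpha_i,\cdot)$. For each $j\in I$, the columns $B(\cdot,\alpha_j)$ and $B_j(\cdot,\alpha_j)$ agree at $D+1$ points, so they are equal. For each $i\in I$, the rows $B(\alpha_i,\cdot)$ and $B_i(\alpha_i,\cdot)$ then agree at $10h>D$ points, so they are equal too.

Thus $B$ satisfies (2) at $10h$ distinct points, and hence identically. So $\varphi$ is satisfiable. ∎

### A.2 Proof of Lemma 8

The names are distinct except with probability at most $K^2/q$. Let $\lambda=(D+1)^\rho$ and $M=\rho(2\lambda+2)=O(n)$.

Consider a nonzero polynomial $p$ in $\rho-2$ variables, of degree at most $D$ in each. There are at most $q^\lambda$ of these. A *root tuple* of $p$ is a tuple of $\rho-2$ distinct colors at whose names $p$ vanishes. A fixed tuple is a root tuple with probability at most $\rho D/q$, by the Schwartz–Zippel lemma. For disjoint tuples these events are independent. Hence the probability that some $p$ has $2\lambda+2$ pairwise disjoint root tuples is at most
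$$q^\lambda\left(\frac{K^\rho\rho D}{q}\right)^{2\lambda+2}\le q^\lambda\,q^{-(\lambda+1)}=\frac1q,$$
where we used $K^\rho\rho D\le K^{2\rho}=\sqrt q$.

Suppose this does not happen. For each $p$, let $Z_p$ be the set of colors in a maximal disjoint family of root tuples. Then $|Z_p|\le M$, and $Z_p$ meets every root tuple of $p$.

Now let $u,w$ be incompatible. Choose maps in $\mathcal B$ that restrict to them, a point of their common domain where they differ, and an output coordinate that witnesses the difference. Choose two coordinates of this point whose values include both $\alpha_{\mathrm{col}(u)}$ and $\alpha_{\mathrm{col}(w)}$, and fix them at those values. The difference of the two maps in the chosen output coordinate becomes a nonzero polynomial $p$ in the remaining $\rho-2$ variables. Set $Z(u,w)=Z_p$.

Suppose $J$ avoids $Z_p$ and $|J|\le\rho-2$. Since $K\ge M+\rho$, we can extend $J$ to a tuple of $\rho-2$ distinct colors outside $Z_p$. This is not a root tuple. Its names, together with the two fixed coordinates, give a point of $H_{J\cup\{\mathrm{col}(u),\mathrm{col}(w)\}}$ at which $u$ and $w$ differ. ∎
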